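\documentclass[3p]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newcommand{\A}{\ensuremath{\mathbb{A}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\scl}{sc}

\begin{document}

\begin{frontmatter}
\title{Piecewise Affine Contractions of Bounded Degree are Solvable in
  Strongly Polynomial Time for a Fixed Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  This paper studies when a fast algorithm for one step of value
  iteration yields a fast algorithm for its exact limit. Suppose a
  piecewise affine $\ell_p$-contraction of $\R^n$ with a fixed modulus
  is evaluated by a polynomial-time, division-free routine whose
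  quantities are affine in the argument and have bounded degree in the
  data. Then its exact fixed point can be computed in deterministic
  strongly polynomial time. Neither monotonicity nor convexity is
  needed. If the contraction is given only by query access to a linear
  decision tree of depth $T \geq n$, then $\exp(O(\sqrt{T \log T}))$
  expected operations suffice. An example shows that in this query
  model every algorithm needs $\exp(\Omega(\sqrt{T}))$ queries, even
  for Bellman operators of discounted Markov decision processes.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Discounted dynamic programming asks for the fixed point of a
contraction \cite{denardo}. For a Markov Decision Process (MDP) with a
fixed discount factor, value iteration finds an optimal policy in
weakly polynomial time \cite{tseng}. Feinberg and Huang \cite{fh}
showed that it is not strongly polynomial, and the same is true of
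modified policy iteration \cite{fhs}. Policy iteration, on the other
hand, is strongly polynomial for a fixed discount factor, both for
MDPs \cite{ye, scherrer} and for turn-based stochastic games
\cite{hmz}. Graur, Sidford, and Tu \cite{gst} obtained faster
algorithms for MDPs by alternating policy evaluation with approximate
solution.

These results use the monotonicity of the Bellman operator, and their
bounds grow with the number of actions. Models with exponentially many
implicit actions, such as robust MDPs, have required separate
arguments \cite{asadi, zhongye}. The general-purpose tool for turning
a one-step routine into an exact algorithm is parametric search
\cite{megiddo, npt, cohenmegiddo}, but the exponent in its running
time grows with the dimension, which here is the number of states.
This leaves the question of whether the contraction property and a
fast one-step routine are by themselves enough for strong
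polynomiality.

This paper shows that, for a fixed discount factor, they are enough
if the routine has bounded degree (Theorem~\ref{thm:det} and
Corollary~\ref{cor:degree}). With randomization, polynomially many
operations also suffice if the routine makes its comparisons in a
bounded number of stages (Theorem~\ref{thm:rand} and
Corollary~\ref{cor:stages}). The operator need not be monotone, convex,
or related to a Markov chain. For an arbitrary routine, modeled as a
linear decision tree that can only be queried, they are not enough.
If $T$ bounds the depth of the tree and the dimension, the randomized
complexity is then at most $\exp(O(\sqrt{T \log T}))$
(Theorem~\ref{thm:subexp}) and at least $\exp(\Omega(\sqrt{T}))$
(Theorem~\ref{thm:lower}). The lower bound holds for MDPs with
exponentially many actions and applies to every algorithm. It also
shows that the exponent in parametric search must grow with the
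dimension.

Several ingredients are borrowed. Solving for the fixed point of the
current affine piece is Newton's method, which for MDPs is policy
iteration \cite{pb}. Lemma~\ref{lem:scales} is a version of a lemma of
Goemans that appears in Radzik's analysis of Newton's method in one
variable \cite{radzik}; a similar count is used in \cite{asadi}. The
recursion in Section~\ref{sec:trees} is modeled on those of Kalai
\cite{kalai} and G\"artner \cite{gartner}. The example in
Section~\ref{sec:example} repeats the small reward gap of \cite{fh} at
many scales, and its analysis uses a simulation argument familiar from
lower bounds for convex optimization \cite{nemirovski}.

\section{Piecewise affine contractions}
\label{sec:model}

Let $|\cdot|$ denote the maximum norm on $\R^n$, and let $\|\cdot\|$ be
any norm with $|v| \leq \|v\| \leq n|v|$, such as an $\ell_p$ norm. Let
$F: \R^n \to \R^n$ satisfy $\|F(v) - F(w)\| \leq \beta \|v - w\|$ for a
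known $\beta \in (0,1)$. Write $H = (1-\beta)^{-1}$, and let $v^*$ be
the fixed point of $F$.

We assume that $F$ is \textit{piecewise affine}: there is a finite set
of affine maps, called \textit{pieces}, such that for each $v$ some
piece $G$ satisfies $G(v) = F(v)$. An \textit{evaluation} at $v$ returns
the coefficients of such a piece. The basic instance is the Bellman
operator
\begin{equation}
  \label{eq:bellman}
  F(v)(x) = \max_{a \in \A(x)} \Big\{ r(x,a) + \beta \sum_{x'}
  p(x'|x,a) v(x') \Big\}
\end{equation}
of an MDP with $n$ states. Its pieces correspond to policies, an
evaluation returns a greedy policy, and the fixed point of a piece is
the value of that policy. For a turn-based game, the maximum is
replaced by a minimum in some states.

An algorithm is \textit{strongly polynomial} if its number of
arithmetic operations and comparisons has a polynomial bound that does
not depend on the numerical data, and if on rational data it produces
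only numbers of polynomial encoding length. For the latter purpose
$\beta$ may be increased to a rational number less than 1.

Each algorithm below maintains a point $y$ and the radius
\begin{displaymath}
  \eps(y) = nH\,|F(y) - y|.
\end{displaymath}
It starts from $y = 0$ and stops as soon as $\eps(y) = 0$, so its
output is always correct. For $\Lambda \geq 1$, let $J(\Lambda)$ be the
least integer $J$ with $4n^2H^2\beta^J \leq 1/\Lambda$. Then
$J(\Lambda) = O(H \log (2nH\Lambda))$.

\begin{lemma}
  \label{lem:basic}
  Let $J = J(\Lambda)$.
  \begin{enumerate}
  \item[(a)] For every $y$, $|y - v^*| \leq \eps(y)$ and
    $\eps(F^J(y)) \leq \eps(y)/\Lambda$.
  \item[(b)] Suppose a piece $G$ coincides with $F$ on a nonempty open
    set. Then $G$ has a unique fixed point $z$, and
    $\eps(F^J(z)) \leq |w - v^*|/\Lambda$ for every $w$ with
    $G(w) = F(w)$.
  \end{enumerate}
\end{lemma}

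\begin{proof}
  The contraction property gives $\|y - v^*\| \leq H\|F(y) - y\|$ and
  \begin{equation}
    \label{eq:iterate}
    \eps(F^J(y)) \leq 2nH\|F^J(y) - v^*\| \leq 2nH\beta^J\|y - v^*\|.
  \end{equation}
  These imply (a). In (b), the linear part of $G$ has operator norm at
  most $\beta$, so $G$ is a contraction, and
  \begin{displaymath}
    \|z - v^*\| \leq H\|G(v^*) - v^*\| \leq H\big(\|G(v^*) - G(w)\| +
    \|F(w) - F(v^*)\|\big) \leq 2nH|w - v^*|.
  \end{displaymath}
  Now apply \eqref{eq:iterate} with $y = z$.
\end{proof}

The algorithm does not need to know the point $w$ in (b), and $w$ may
be arbitrarily closer to $v^*$ than the point at which $G$ was found.
This makes it possible to skip the long stretches on which value
iteration stalls in \cite{fh}.

To measure progress, call the intervals $(2^{i-1}, 2^i]$, $i \in \Z$,
\textit{scales}. For $R \subseteq \R$, let $\scl(R)$ be the number of
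scales that meet $R$. The scale containing $\rho > 0$ lies strictly
above $\rho/2$. Hence, for finite $R$,
\begin{equation}
  \label{eq:drop}
  \scl(R \cap (0,\lambda']) \leq \scl(R \cap (0,\lambda]) - 1
  \quad \text{if } 2\lambda' \leq \rho \leq \lambda
  \text{ for some positive } \rho \in R.
\end{equation}

\section{Algorithms}
\label{sec:algorithms}

\subsection{Routines of bounded degree}
\label{sec:degree}

Let $\Phi: \R^n \to \R^D$ be an affine map with arbitrary real
coefficients, and let $B \geq 0$. Let $\mathcal{H}$ be the set of
nonconstant functions of the form $v \mapsto s \cdot \Phi(v)$ with
$s \in \Z^D$ and $|s| \leq 2^B$. Removing their zero sets from $\R^n$
leaves finitely many open \textit{cells}. Say that the evaluation has
\textit{type} $(D,B)$ if, for some such $\Phi$, the returned piece is
constant on each cell. The algorithm is given $D$ and $B$, but not
$\Phi$.

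\begin{theorem}
  \label{thm:det}
  If the evaluation has type $(D,B)$, then $v^*$ can be computed
  deterministically with a number of evaluations and arithmetic
  operations polynomial in $n$, $D$, $B$, and $H$. If $\beta$ and the
  pieces are rational, all numbers produced have encoding length
  polynomial in these parameters, the length of $\beta$, and the
  largest length of a piece.
\end{theorem}

Set $S = \lceil 4D(B + 3 + \log_2 D) \rceil$.

\begin{lemma}
  \label{lem:scales}
  For every $p \in \R^D$, the set $\{|s \cdot p| : s \in \Z^D,\ |s|
  \leq 2^B\}$ meets at most $S$ scales.
\end{lemma}

\begin{proof}
  Order the scales that are met and keep every other one, starting
  with the first. This gives vectors $s_1, \dots, s_t$ for which each
  of the positive numbers $s_i \cdot p$ is more than twice the
  preceding one, and at most $2t$ scales are met. Assume $t \geq 1$.
  The $2^t$ subset sums of $s_1, \dots, s_t$ are distinct integer
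  vectors of norm at most $2^B t$, so $2^t \leq (2^{B+2}t)^D$. Since
  $\log_2 t \leq t/(2D) + \log_2(2D)$, it follows that
  $t \leq 2D(B + 3 + \log_2 D)$.
\end{proof}

Set $Q = 3n^3S^2$ and $g_q = (2^{-q}, 2^{-2q}, \dots, 2^{-nq})$ for
$q = 1, \dots, Q$. Let $\nu_h$ denote the gradient of
$h \in \mathcal{H}$. The next lemma shows that one of these directions
crosses all of the exponentially many hyperplanes at a controlled
angle.

\begin{lemma}
  \label{lem:direction}
  Some $g \in \{g_1, \dots, g_Q\}$ satisfies $|\nu_h \cdot g| \geq
  2^{-nQ-1}|\nu_h|$ for all $h \in \mathcal{H}$.
\end{lemma}

\begin{proof}
  Call $q$ bad if, for some $h$ and some $i < k$, the terms
  $|\nu_h(i)|2^{-iq}$ and $|\nu_h(k)|2^{-kq}$ are nonzero and within a
  factor $2n$ of each other. By Lemma~\ref{lem:scales}, for each $i$
  the numbers $|\nu_h(i)|$, $h \in \mathcal{H}$, meet at most $S$
  scales. Once $i$, $k$, and the scales of $|\nu_h(i)|$ and
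  $|\nu_h(k)|$ are fixed, the number $(k-i)q$ is confined to an
  interval of length $4 + 2\log_2 n$. So at most
  $\binom{n}{2}S^2(5 + 2\log_2 n) < Q$ values of $q$ are bad. For any
  other $q$, the largest term of $\nu_h \cdot g_q$ in absolute value
  is at least twice the sum of the others, and it is at least
  $2^{-nQ}|\nu_h|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
  Let $\Gamma = 4n2^{nQ}$ and $J = J(8\Gamma)$. One round of the
  algorithm is as follows.
  \begin{enumerate}
  \item Set $\lambda = \Gamma\eps(y)$, and evaluate at
    $y + \lambda g_q$ for $q = 1, \dots, Q$.
  \item For each returned piece that has a unique fixed point $z$,
    compute $F^J(z)$. Also compute $F^J(y)$.
  \item Replace $y$ by the point from step 2 with the smallest radius.
  \end{enumerate}

  Fix $g$ as in Lemma~\ref{lem:direction}, and consider the set
  \begin{displaymath}
    R = \{ |h(v^*)| / |\nu_h \cdot g| : h \in \mathcal{H} \},
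  \end{displaymath}
  which is the same in all rounds. Lemma~\ref{lem:scales} applies to
  the numerators and to the denominators. The quotients of two given
  scales meet two scales, so $\scl(R) \leq 2S^2$.

  Consider one round, and let $\lambda'$ be the next value of
  $\lambda$. Write $y + \lambda g = v^* + \lambda g'$. Then
  $|g' - g| \leq 1/\Gamma$, so $|g'| \leq 1$ and
  \begin{equation}
    \label{eq:angle}
    |\nu_h \cdot (g' - g)| \leq n|\nu_h|/\Gamma \leq
    \tfrac12|\nu_h \cdot g|, \qquad h \in \mathcal{H}.
  \end{equation}
  In particular, $\nu_h \cdot g' \neq 0$. Let $\tau$ be the largest
  number in $(0,\lambda]$ such that some $h \in \mathcal{H}$ vanishes
  at $v^* + \tau g'$, and let $\tau = 0$ if there is none.

  We claim that $\lambda' \leq \tau/8$. If $\tau = \lambda$, this
  follows from Lemma~\ref{lem:basic}(a). Otherwise, the points
  $v^* + \xi g'$ with $\tau < \xi \leq \lambda$ lie in one cell. The
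  piece returned at $y + \lambda g$ coincides with $F$ on that cell,
  and by continuity also at $w = v^* + \tau g'$.
  Lemma~\ref{lem:basic}(b) then gives
  $\lambda' \leq \Gamma\tau/(8\Gamma)$, as claimed.

  If $\tau = 0$, the algorithm therefore stops. If $\tau > 0$, then
  $\tau = |h(v^*)|/|\nu_h \cdot g'|$ for some $h$, and by
  \eqref{eq:angle} some $\rho \in R$ lies in $[\tau/2, 3\tau/2]$.
  Thus $4\lambda' \leq \rho \leq 2\lambda$, and by \eqref{eq:drop} the
  round decreases $\scl(R \cap (0, 2\lambda])$. Hence there are at
  most $2S^2 + 1$ rounds.

  Each round solves at most $Q$ linear systems and makes $O(QJ)$
  evaluations, where $J = O(H(nQ + \log H))$. Every iterate arises
  from $0$, or from the fixed point of a piece, by polynomially many
  applications of pieces. This bounds the encoding lengths.
\end{proof}

Now consider a deterministic routine that computes $F(v)$ from $v$ and
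at most $T$ real data, which include any constants it uses. It takes
at most $T$ steps, each of which is a bit operation, an addition, a
subtraction, a multiplication, or a sign test. It never multiplies two
quantities that both depend on $v$. Give each input degree 1, a sum or
difference the larger degree of its terms, and a product the sum of
the degrees of its factors. The routine has \textit{degree} $c$ if no
quantity has degree greater than $c$.

\begin{corollary}
  \label{cor:degree}
  For fixed $\beta$ and $c$, the fixed point of a contraction with
  modulus $\beta$ that is computed by a routine of degree $c$ can be
  found by a deterministic strongly polynomial algorithm, with a
  number of operations polynomial in $n$ and $T$.
\end{corollary}

\begin{proof}
  Each quantity is an integer combination of monomials in $v$ and the
  data that have degree at most $c$ and are at most linear in $v$.
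  Take these monomials as the coordinates of $\Phi$, so that
  $D \leq (n + T + 1)^c$. By induction on $t$, the absolute values of
  the coefficients of a quantity of degree $e$ formed in step $t$ sum
  to at most $2^{te}$. With $B = cT$, all tests therefore have
  constant outcomes on each cell. Running the routine while storing
  each quantity as an affine function of $v$ gives an evaluation of
  type $(D,B)$. It takes $O(nT)$ operations, and on rational data its
  pieces have polynomial length. Apply Theorem~\ref{thm:det}.
\end{proof}

Additions and comparisons do not raise the degree. The routine may
therefore sort, or compute shortest paths, spanning trees, or maximum
flows, as often as it likes. The corollary also covers every
contraction given by a ReLU network with a bounded number of layers,
whatever the signs and sizes of its weights.

Theorem~\ref{thm:det} applies directly to MDPs and turn-based games in
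which $\A(x) \subseteq \{0,1\}^d$ and the rewards and transition
probabilities are affine in $a$. The expression in braces in
\eqref{eq:bellman} is then $a \cdot \Phi_x(v)$, with $\Phi_x$ affine,
plus a term that does not depend on $a$. So any linear optimization
oracles for the sets $\A(x)$ give an evaluation of type $(nd, 0)$.

\subsection{Operators with few kinks on a ray}
\label{sec:kinks}

A random direction removes the need for any integer structure. Call
$v$ a \textit{kink} if $F$ is not affine in any neighborhood of $v$. For
$g$ uniformly distributed on $[-1,1]^n$, let
\begin{displaymath}
  R(g) = \{\tau > 0 : v^* + \tau g \text{ is a kink}\}, \qquad
  K = \E\, \scl(R(g)).
\end{displaymath}
Let $N$ be a known bound on the number of pieces. The algorithm does
not need to know $K$.

\begin{theorem}
  \label{thm:rand}
  A randomized algorithm computes $v^*$ in at most $8K + 4$ rounds in
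  expectation. Each round uses $O(H\log(2nH))$ evaluations, one linear
  system, and $O(n\log(2nN))$ random bits.
\end{theorem}

\begin{proof}
  Let $J = J(8n)$, and let $\eta$ be the largest power of 2 not
  exceeding $1/(8nN^2)$. In each round, set $\lambda = 4n\eps(y)$,
  draw $\hat g$ uniformly from $\eta\Z^n \cap [-1,1)^n$, and evaluate
  at $y + \lambda\hat g$. If the returned piece has a unique fixed
  point $z$ and $\eps(F^J(z)) < \eps(y)$, replace $y$ by $F^J(z)$.

  Two distinct pieces agree only on a subset of a hyperplane. So there
  is a union $Z$ of fewer than $N^2$ hyperplanes outside which all
  pieces take different values. By continuity, on each component of
  $\R^n \setminus Z$ the map $F$ coincides with a single piece, and the
  evaluation returns it. All kinks lie in $Z$, and so $R(g)$ is almost
  surely finite.

  Regard $\hat g$ as the result of rounding down a uniform
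  $g_0 \in [-1,1]^n$. The segment between $g_0$ and $\hat g$ meets a
  given hyperplane $\{g : \nu \cdot g = \theta\}$ only if
  $|\nu \cdot g_0 - \theta| \leq n\eta|\nu|$, which has probability at
  most $n\eta$. Hence, with probability at least $7/8$, the points
  $y + \lambda g_0$ and $y + \lambda\hat g$ lie in the same component
  of $\R^n \setminus Z$. Next, $|y - v^*|/\lambda \leq 1/(4n)$, so the
  law of $g_0 + (y - v^*)/\lambda$ is within total variation distance
  $1/8$ of the uniform law on $[-1,1]^n$. The round can therefore be
  coupled with a uniform $g$ so that, with probability at least $3/4$,
  the returned piece coincides with $F$ near $v^* + \lambda g$.

  Let $\tau(g)$ be the largest element of $R(g) \cap (0,\lambda]$, or
  $0$ if there is none. The local affine expression of $F$ does not
  change along a segment without kinks. So, on the event just
  described, the returned piece agrees with $F$ at $v^* + \tau(g)g$.
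  By Lemma~\ref{lem:basic}(b), the next value of $\lambda$ then
  satisfies $\lambda' \leq \tau(g)/2$.

  Let $\bar\tau$ be a median of $\tau(g)$, and call the round
  successful if $\lambda' \leq \bar\tau/2$. Given the past, this has
  probability at least $1/4$. If $\bar\tau = 0$, a successful round is
  the last one. Otherwise, since $\tau(g) \geq \bar\tau$ with
  probability at least $1/2$, \eqref{eq:drop} shows that a successful
  round decreases
  \begin{displaymath}
    \mu(\lambda) = \E\, \scl(R(g) \cap (0,\lambda])
  \end{displaymath}
  by at least $1/2$. This quantity lies in $[0,K]$ and never
  increases. Thus at most $2K + 1$ rounds are successful.
\end{proof}

For an MDP or a turn-based game with $m$ actions in total,
$K \leq m - n$. Indeed, on almost every ray each kink is a corner of
one of $n$ envelopes of lines, and the envelope for state $x$ has
fewer corners than $x$ has actions. Theorem~\ref{thm:rand} thus gives
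$O(mH\log(2nH))$ expected evaluations, which is the order of the
iteration bound in \cite{hmz}, without using monotonicity.

\begin{corollary}
  \label{cor:stages}
  Suppose the returned piece is determined by $L$ stages, each of
  which tests the signs of at most $W$ affine functions of $v$ chosen
  according to the outcomes of the earlier stages. Then
  Theorem~\ref{thm:rand} applies with $N = 3^{WL}$ and
  $K < (W+1)^L$. For fixed $L$, the expected number of evaluations and
  operations is polynomial in $n$, $W$, and $H$.
\end{corollary}

\begin{proof}
  Almost surely, no nonconstant tested function vanishes on the whole
  ray. Each stage then cuts each interval left by the earlier stages
  at no more than $W$ points. Only the cut points can be kinks.
\end{proof}

\subsection{Arbitrary decision trees}
\label{sec:trees}

A \textit{decision tree} for $F$ is a finite binary tree. Each internal
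node is labeled by an affine function $h$, and sends $v$ to its left
child if $h(v) \leq 0$ and to its right child otherwise. Each leaf is
labeled by a piece that agrees with $F$ at all points sent to that
leaf. An algorithm accesses the tree by \textit{walks}. A walk starts at
the root, reads the label of each node it visits, and moves to
whichever child the algorithm chooses. An evaluation is one walk, and
so is a simulation of the tree on an unknown point, as performed in
parametric search.

\begin{theorem}
  \label{thm:subexp}
  Let $F$ be given by a decision tree of depth at most $T$, where
  $T \geq \max\{n,2\}$. A randomized algorithm computes $v^*$ with
  $\exp(O(\sqrt{T\log T}))\,H\log(2H)$ walks and arithmetic operations
  in expectation.
\end{theorem}

\begin{proof}
  For a node $u$, let $C_u$ be the interior of the set of points sent
  to $u$, and let $\Delta(u) = \inf\{|v - v^*| : v \in C_u\}$, with
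  $\inf\emptyset = \infty$. Then $\Delta$ is zero at the root, and at
  each internal node it is the minimum of its values at the children.
  Call $u$ \textit{live} if $|v - y| < 2\eps(y)$ for some $v \in C_u$. By
  Lemma~\ref{lem:basic}(a),
  \begin{equation}
    \label{eq:live}
    \Delta(u) < \eps(y) \ \Longrightarrow\ u \text{ is live}
    \ \Longrightarrow\ \Delta(u) < 3\eps(y).
  \end{equation}
  Liveness is tested by maximizing a common slack, which is a linear
  program with $n + 1$ variables and $O(T)$ constraints. A linear
  program with $O(T)$ variables and constraints can be solved exactly
  in $\exp(O(\sqrt{T\log T}))$ expected arithmetic operations
  \cite{msw}.

  Let $J = J(3)$ and $b = \lceil\sqrt{T\log_2 T}\,\rceil$. The
  algorithm calls the following procedure on the root, and stops as
  soon as $\eps(y) = 0$. A call on $u$ starts with the list $\{u\}$.
  \begin{enumerate}
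  \item While the list has fewer than $2^b$ entries and contains an
    internal node, replace all internal nodes on it by their live
    children.
  \item Take the entries $u'$ of the list in uniformly random order.
    If $u'$ is currently live and internal, call the procedure on
    $u'$. If it is currently live and a leaf, set $y = F^J(z)$, where
    $z$ is the fixed point of its piece. In all cases, end the turn of
    $u'$ by replacing $y$ with $F^J(y)$.
  \end{enumerate}

  At a live leaf, Lemma~\ref{lem:basic}(b) and \eqref{eq:live} give
  $\eps(F^J(z)) \leq \Delta(u')/3 < \eps(y)$. Hence the radius never
  increases. We show by induction on height that a call on $u$ ends
  with $\eps(y) \leq \Delta(u)$. Just before the last operation in the
  turn of $u'$, we have $\eps(y) \leq \Delta(u')$. This follows from
  \eqref{eq:live} if $u'$ was not live, from the preceding bound if it
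  was a live leaf, and from the induction hypothesis otherwise. So the
  turn ends with
  \begin{equation}
    \label{eq:turn}
    3\eps(y) \leq \Delta(u').
  \end{equation}
  The nodes omitted in step 1 satisfy $\Delta \geq \eps(y)$ by
  \eqref{eq:live}. Since $\Delta(u)$ is the minimum of $\Delta$ over
  the listed and omitted nodes, the induction is complete. In
  particular, the call on the root finds $v^*$.

  By \eqref{eq:live} and \eqref{eq:turn}, the $i$th entry can be live
  at its turn only if its value of $\Delta$ is strictly smaller than
  those of all earlier entries. This has probability at most $1/i$.
  The list has fewer than $2^{b+1}$ entries, so each call makes at
  most $b + 2$ direct recursive calls in expectation, whatever
  happened before it. A pass of step 1 at most doubles the list, so
  any internal nodes left on it lie at least $b$ levels below $u$. The
  expected total number of calls is therefore at most $2(b+2)^{T/b}$.
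  Apart from recursion, a call uses $O(T2^b)$ liveness tests, $O(2^b)$
  linear systems, and $O(2^bJ)$ evaluations. The choice of $b$ gives
  the stated bound.
\end{proof}

\section{Example}
\label{sec:example}

Fix $\beta \in (0,1)$ and integers $d \geq 1$ and $k \geq 2$. Set
\begin{displaymath}
  \ell = k^d - 1, \qquad M = 3d\ell, \qquad \gamma = \frac{\beta}{d+1},
  \qquad \kappa = \frac{\gamma}{\ell}, \qquad
  \delta_t = \Big(\frac{\kappa}{24M}\Big)^t.
\end{displaymath}
Write $t \in \{1, \dots, \ell\}$ in base $k$ with $d$ digits, most
significant first, and let $i(t) \in \{1, \dots, d\}$ be the position
of its last nonzero digit. The MDP depends on hidden numbers
$\sigma_1, \dots, \sigma_\ell \in \{0, \dots, M-1\}$. With
$e_1, \dots, e_d$ the unit vectors of $\R^d$, let $y^0 = 0$ and
\begin{displaymath}
  y^t = y^{t-1} + \sigma_t\delta_t e_{i(t)}, \qquad
  \alpha_t = \kappa(\ell - t), \qquad t = 1, \dots, \ell.
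\end{displaymath}
Let $c_t = \kappa\delta_t/4$ for $t < \ell$, and let $c_\ell = 0$.

The states are $0, 1, \dots, d$. State 0 is absorbing and has reward 0.
Each state $j \geq 1$ has the actions $a = (t, i, s)$, where
$1 \leq t \leq \ell$, $1 \leq i \leq d$, and $s = \pm 1$. For such an
action,
\begin{align*}
  \beta p(j'|j,a) &= \gamma + s\alpha_t \mathbf{1}\{j' = i\}, \qquad
  j' = 1, \dots, d, \\
  r(j,a) &= y^t_j - \gamma\sum_{j'=1}^d y^t_{j'} - s\alpha_t y^t_i - c_t,
\end{align*}
and the remaining probability goes to state 0. These are valid
probabilities because $0 \leq \alpha_t \leq \gamma$ and
$(d+1)\gamma = \beta$.

\subsection{Optimal values}
\label{sec:values}

For $v \in \R^{d+1}$, define $x \in \R^d$ by $x_i = v(i) - v(0)$. The
Bellman operator is given by $F(v)(0) = \beta v(0)$ and
$F(v)(j) = \beta v(0) + \max_t f^t_j(x)$, where
\begin{displaymath}
  f^t_j(x) = y^t_j + \gamma\sum_{i=1}^d (x_i - y^t_i) +
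  \alpha_t|x - y^t| - c_t.
\end{displaymath}
For $t < u$, both $|y^u - y^t|$ and $c_u$ are at most
$M\delta_{t+1} = \kappa\delta_t/24$. Replacing $y^u$ by $y^t$ in
$f^u_j$ changes its value by at most $2|y^u - y^t|$. Therefore
\begin{equation}
  \label{eq:compare}
  \Big| f^t_j(x) - f^u_j(x) - (u-t)\kappa|x - y^t| +
  \frac{\kappa\delta_t}{4} \Big| \leq \frac{\kappa\delta_t}{8}.
\end{equation}
Say that $x$ is \textit{$t$-near} if $|x - y^t| < \delta_t/2$. Two facts
follow, for every $j$.
\begin{enumerate}
\item[(i)] If $x$ is not $t$-near, then \eqref{eq:compare} gives
  $f^t_j(x) > f^u_j(x)$ for all $u > t$.
\item[(ii)] If $x$ is $(t+1)$-near, then $|x - y^t| < \delta_t/12$. So
  $x$ is $t$-near, and \eqref{eq:compare} gives
  $f^t_j(x) < f^{t+1}_j(x)$.
\end{enumerate}
Let $t(x)$ be the least $t \geq 1$ for which $x$ is not $t$-near, or
$\ell$ if there is none. By (i) and (ii), $\max_t f^t_j(x)$ is attained
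at $t(x)$ or at $t(x) - 1$. For $x = y^\ell$, (ii) shows that the
maximum is $f^\ell_j(y^\ell) = y^\ell_j$. Hence
\begin{displaymath}
  v^* = (0, y^\ell).
\end{displaymath}

\subsection{A decision tree for the Bellman operator}
\label{sec:tree}

The tree has two phases. The first finds an upper bound on $t(x)$
while disclosing little about the hidden numbers. It starts with
$t = 0$. For $i = 1, \dots, d$ in turn, it performs the following
\textit{trial} up to $k - 1$ times.
\begin{quote}
  Let $u = t + k^{d-i}$. By a binary search of fixed shape, find the
  $q \in \{0, \dots, M-1\}$ for which
  $(q - \frac12)\delta_u < x_i - y^t_i \leq (q + \frac12)\delta_u$, or
  find that there is none. If $q = \sigma_u$, trial $u$ \textit{passes},
  and $t$ is replaced by $u$. Otherwise it \textit{fails}, and the tree
  moves on to the next $i$.
\end{quote}
The comparison of $q$ with $\sigma_u$ is not a node of the tree. It
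only determines which subtree is attached to each outcome of the
binary search.

In such a trial $i(u) = i$, while $i(u') > i$ for $t < u' < u$. Thus
$y^u_i = y^t_i + \sigma_u\delta_u$, and if trial $u$ fails, then $x$ is
not $u$-near. At the end of the phase, the $i$th digit of $t$ is the
number of trials passed for that $i$. If $t < \ell$, the last failed
trial belongs to the last digit of $t$ that is less than $k - 1$, and
so it is trial $t + 1$. In all cases,
\begin{displaymath}
  t(x) \leq t^+ := \min\{t + 1, \ell\}.
\end{displaymath}

The second phase finds $t(x)$ by binary search in $\{1, \dots, t^+\}$.
This is possible by (ii), and each test of nearness takes $2d$
comparisons. With $O(d)$ further comparisons, the tree finds a
maximizing pair $(i,s)$ for each of the at most two indices $t(x)$ and
$t(x) - 1$, and the better of these two actions in each state. The leaf
is labeled by the piece of the resulting policy. The whole subtree of
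the second phase is determined by $t^+$ and
$\sigma_1, \dots, \sigma_{t^+}$.

The depth of the tree is
$O(dk\log M + d\log(2\ell)) = O(d^2k\log k)$.

\subsection{Running time of arbitrary algorithms}
\label{sec:lower}

\begin{theorem}
  \label{thm:lower}
  Let $\beta \in (0,1)$, $d \geq 1$, and $k \geq 2$. Consider the above
  MDPs with $d + 1$ states, given by their decision trees of depth
  $O(d^2k\log k)$. For every randomized algorithm that makes fewer than
  $k^d - 1$ walks, with unrestricted computation between steps, there
  is one of these MDPs for which it outputs $v^*$ with probability at
  most $1/3$.
\end{theorem}

\begin{proof}
  Let $\sigma_1, \dots, \sigma_\ell$ be independent and uniform. It
  suffices to bound the average probability of success, and so we may
  fix the coins of the algorithm.

  Consider a simulated run in which, during walk number $w$, every
  trial $u \geq w$ is declared to fail and every trial $u < w$ is
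  decided truthfully. Then $t \leq w - 1$ throughout the first phase
  of walk $w$. By induction, everything the algorithm sees up to the
  end of that phase depends only on $\sigma_1, \dots, \sigma_{w-1}$,
  and everything it sees up to the end of the walk depends only on
  $\sigma_1, \dots, \sigma_w$.

  Each walk contains at most $d$ declared failures, one for each $i$.
  In each of them, the outcome $q$ chosen by the algorithm is
  independent of $\sigma_u$, and so equals it with probability at most
  $1/M$. Unless such an equality occurs, the simulated and true runs
  coincide. Finally, after at most $\ell - 1$ walks, the simulated
  output is independent of $\sigma_\ell$, whereas $v^*$ takes $M$
  different values as $\sigma_\ell$ varies. The true run thus succeeds
  with probability at most $(d(\ell - 1) + 1)/M \leq 1/3$.
\end{proof}

The same bound holds for producing the rewards and transition
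probabilities of an optimal policy, since they determine $v^*$. An
algorithm that is always correct needs at least $2\ell/3$ walks in
expectation on some instance. Three choices of the parameters are of
interest.
\begin{enumerate}
\item For $k = 2$, the depth is $T = O(d^2)$, and
  $\exp(\Omega(\sqrt{T}))$ walks are needed. So no algorithm in this
  model is strongly polynomial, for any fixed discount factor, and the
  exponent in Theorem~\ref{thm:subexp} is optimal up to a factor
  $O(\sqrt{\log T})$.
\item For a fixed number $n = d + 1$ of states,
  $\Omega((T/\log T)^{n-1})$ walks are needed. With $n$ more
  comparisons, the tree becomes a separation routine for the linear
  program $\min\{\sum_j v(j) : v \geq F(v)\}$. Hence methods that
  optimize by simulating a separation routine, as in \cite{npt}, must
  have an exponent that grows at least linearly with the dimension.
\item For $d = 1$, there are $2\ell + 1$ actions, so $K < 2\ell$. The
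  linear dependence on $K$ in Theorem~\ref{thm:rand} therefore cannot
  be improved.
\end{enumerate}

Theorem~\ref{thm:lower} is a bound on queries, and its trees contain
exponentially many independent constants. It does not decide whether
Corollary~\ref{cor:degree} extends to explicit routines of unbounded
degree with polynomially many data. For such routines, the bound on
the number of operations proved here is the subexponential one of
Theorem~\ref{thm:subexp}.

\end{document}
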